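# The Sharp Worst-Case Error of Geiringer-like Action Evaluation under Homologous and Non-homologous Recombination

Claude

*Autonomous unpublished manuscript*

## Abstract

**Purpose-** The Geiringer-like theorem of Mitavskiy, Rowe and Cannings evaluates actions by recombining rollouts at similar states. We determine the best accuracy guarantee that can be attached to its formula, or to any formula built from the same transition counts.

**Design/Methodology/Approach-** We assume that rollouts have height at most $H$, that similar states differ in value by at most $\varepsilon$, and that the action receives a share at least $p\le 1/2$ of the rollouts. The sample is unlimited, and neither the number of states nor the range of the payoffs is restricted. The minimax error is reduced exactly to an extremal problem for random paths on the real line.

**Findings-** The Geiringer formula is minimax for every $H$ and $p$. Let $H\to\infty$ and $p\to0$ with $\ln(1/p)=o(H)$. Under homologous recombination the minimax error is asymptotic to $\varepsilon\sqrt{H\ln(1/p)/2}$. Under non-homologous recombination it is asymptotic to $\frac\varepsilon2\sqrt{H/p}$ when $p\ge4/H$, and to $\frac{\varepsilon H}8\ln\frac1{pH}$ when $pH\to0$. One explicit function covers both regimes and the transition between them.

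**Practical implications-** For a rarely sampled action the error can be an arbitrarily large multiple of $\varepsilon H$, and no correction based on the counts prevents this. Splitting the similarity classes by height does.

**Originality/value-** The limiting formula is the same for the two kinds of recombination. We show that their worst-case errors have different orders of magnitude, and we find the sharp constant for each.

## 1. Introduction

Monte Carlo tree search evaluates an action by simulating rollouts that begin with it. Mitavskiy, Rowe and Cannings [9] proposed to extract more from such a sample by letting rollouts exchange their tails at similar states. Following Geiringer's theorem in population genetics [3], they computed the limiting frequency of every rollout under repeated exchanges. The main difficulty was *non-homologous* recombination, in which similar states may occur at different heights, and the answer turned out to be the same product formula as in the homologous case. The theorem was extended to set covers in [8], and algorithms based on it were described in [10].

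These works identify the limit. They do not say how far the resulting evaluation lies from the true value of an action. In the intended applications, such as card games in which comparable hands are treated as similar, similar states have only approximately equal values. Each exchange then introduces a small error, and these errors accumulate. Moreover, a search that favours promising actions samples the other actions rarely, so that their evaluations rest largely on borrowed tails. We therefore ask how accurately an action with share $p$ can be evaluated from rollouts of height $H$ when similar states differ in value by at most $\varepsilon$.

The closest earlier results belong to reinforcement learning, where the Geiringer evaluation is the limit of TD(0) with aggregated states (see [14] and [13]). For a discount factor $\gamma$, aggregation magnifies the approximation error by a factor of order $1/(1-\gamma)$ in the maximum norm [15], and by at most $1/\sqrt{1-\gamma^2}$ in the stationary mean square norm (see [16] and [17]). Lower bounds for all estimators were proved by Mou, Pananjady and Wainwright [11] and by Amortila, Jiang and Szepesvári [1]. From the latter we take the formulation with an unlimited sample and the use of indistinguishable instances.

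With $H$ in place of $1/(1-\gamma)$, these results suggest an error of order $\varepsilon\min\{\sqrt{H/p},\,H\}$. This is wrong for both kinds of recombination. For $H\to\infty$, $p\to0$ and $\ln(1/p)=o(H)$, and with no restriction on the payoff range, we prove that the minimax error of count-based rules, divided by $\varepsilon$, has the following asymptotics.

| Share of the action | Homologous | Non-homologous |
|---|---|---|
| $p\ge 4/H$ | $\sqrt{H\ln(1/p)/2}$ | $\frac12\sqrt{H/p}$ |
| $p=\kappa/H$, $\kappa\le4$ fixed | $\sqrt{H\ln(1/p)/2}$ | $\frac H8(2+\sigma)$, where $1+\sigma+e^\sigma=8/\kappa$ |
| $pH\to0$ | $\sqrt{H\ln(1/p)/2}$ | $\frac H8\ln\frac1{pH}$ |

The upper bound in the homologous column comes from Hoeffding's method [4], and the upper bound $\frac12\sqrt{H/p}$ is an episodic form of the mean square argument of [16]. The main contributions are the upper bound beyond the transition at $p=4/H$, the exact minimax property, and the examples that attain every entry of the table.

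## 2. Overview

Section 3 describes environments and the accuracy of a similarity relation. Section 4 recalls the Geiringer formula and ends with the statements of the main results, theorems 10 and 11. These two sections suffice for a reader who only wants to apply the bounds. Section 5 contains the proofs, which use only elementary probability. Section 6 shows that the worst case already occurs for finite populations in the sense of [9], and that it leads to wrong decisions.

## 3. Similarity Relations of Bounded Accuracy

**Definition 1.** An *environment of height at most $H$* consists of finite sets of actions, states and terminal labels, a real payoff $\varphi(f)$ for each terminal label $f$, and the following rule for generating a rollout
$$(\alpha,s_1,\dots,s_T,f).$$
The action $\alpha$ is drawn with probability $p_\alpha>0$, called its *share*. The subsequent entries form a Markov chain. We require that $1\le T\le H$ almost surely and that every state occurs with positive probability. We also write $s_{T+1}=f$.

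The *value* $V(x)$ of an action or a state $x$ is the expected payoff of a rollout continued from $x$. We set $V(f)=\varphi(f)$.

**Definition 2.** Every environment carries an equivalence relation $\sim$ on its states, whose classes are denoted by $i,j,\dots$. The environment is *$\varepsilon$-accurate* if
$$s\sim s'\ \Longrightarrow\ |V(s)-V(s')|\le\varepsilon .$$
It is *homologous* if each class occurs at only one height.

The agent observes the classes, while the states themselves may contain hidden information.

**Example 3.** A *population* in the sense of [9] is a list of $b$ rollouts whose states and terminal labels are all formally distinct. Choosing one of them uniformly at random gives an environment. Here $V(s)$ is the payoff of the rollout containing $s$, and $V(\alpha)$ is the average payoff of the rollouts beginning with $\alpha$. A population is thus $\varepsilon$-accurate exactly when any two rollouts that contain similar states have payoffs within $\varepsilon$ of each other.

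## 4. Mathematical Framework, the Geiringer Value and Statement of the Main Theorem

### 4.1. The Geiringer Value of an Action

**Definition 4.** The *counts* of an environment are the expected numbers $n(\alpha,i)$, $n(i,j)$ and $n(i,f)$ of transitions from $\alpha$ to $i$, from $i$ to $j$ and from $i$ to $f$ in one rollout. The expected number of visits to the class $i$ is
$$n(i)=\sum_jn(i,j)+\sum_fn(i,f)=\sum_\alpha n(\alpha,i)+\sum_jn(j,i).\tag{1}$$

**Definition 5.** The *recombined chain* moves from $\alpha$ to $i$ with probability $n(\alpha,i)/p_\alpha$. It moves from $i$ to $j$ with probability $n(i,j)/n(i)$, and from $i$ to $f$ with probability $n(i,f)/n(i)$. A terminal label is reachable from every class, so the chain is absorbed almost surely. Its expected payoff $\hat V$ is the *Geiringer value*. Thus
$$n(i)\hat V(i)=\sum_jn(i,j)\hat V(j)+\sum_fn(i,f)\varphi(f),\qquad p_\alpha\hat V(\alpha)=\sum_in(\alpha,i)\hat V(i).\tag{2}$$

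**Remark 6.** For a population, the counts are the crossover invariants of [9] divided by $b$. The main theorem of [9] concerns the frequency of rollouts of the form $(\alpha,i_1,\dots,i_k,f)$ as first the running time and then the number of copies of the population tend to infinity. It gives the limit as
$$n(\alpha,i_1)\prod_{q=1}^{k-1}\frac{n(i_q,i_{q+1})}{n(i_q)}\cdot\frac{n(i_k,f)}{n(i_k)} .$$
Hence $\hat V(\alpha)$ is the evaluation that recombination produces.

For a sample of $b$ independent rollouts from an environment, this evaluation converges almost surely to the Geiringer value of the environment as $b\to\infty$. So $\hat V(\alpha)-V(\alpha)$ is the error that no amount of simulation removes.

**Example 7.** Take two rollouts with class sequences $(\alpha,1,2,\dots,H,f)$ and $(\beta,H,\dots,2,1,f')$, where $\varphi(f)=1$ and $\varphi(f')=0$. The recombined chain is simple random walk on $\{1,\dots,H\}$ with an exit at each end. Therefore $V(\alpha)=1$ and $\hat V(\alpha)=1/(H+1)$. For $H\ge2$, the recombined rollouts have unbounded height, which cannot happen in a homologous environment.

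### 4.2. The Statement of the Main Theorem

**Definition 8.** An *evaluation rule* is an arbitrary function $\mathcal R$ that assigns a number $\mathcal R(\alpha)$ to each action, given the counts and the payoffs of the terminal labels. For $0<p\le1/2$ let
$$A(H,p)=\inf_{\mathcal R}\ \sup\ |\mathcal R(\alpha)-V(\alpha)| .$$
The supremum runs over all $1$-accurate environments of height at most $H$ and all actions with $p_\alpha\ge p$. Restricting it to homologous environments defines $A_{\rm hom}(H,p)$.

**Remark 9.** By scaling the payoffs, the minimax errors for $\varepsilon$-accurate environments are $\varepsilon A(H,p)$ and $\varepsilon A_{\rm hom}(H,p)$. Each example below is finite, so its payoffs can be placed in $[0,1]$ once $\varepsilon$ is small enough. The plain Monte Carlo average is not an evaluation rule, because the counts do not determine it.

Our results are expressed through the even convex function
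$$G(x)=\begin{cases}x^2/2&\text{if }|x|\le2,\\ e^{|x|-2}+|x|-1&\text{if }|x|\ge2.\end{cases}$$
We write $G^{-1}$ for its inverse on $[0,\infty)$. The first theorem holds for every height.

**Theorem 10.** *Consider an $\varepsilon$-accurate environment of height at most $H$, with $\varepsilon>0$. Let $e_\alpha=(\hat V(\alpha)-V(\alpha))/\varepsilon$ and $K_H=(\sqrt{H/8}+13)^2$. Then*
$$\sum_\alpha p_\alpha e_\alpha=0,\qquad \sum_\alpha p_\alpha e_\alpha^2\le\frac H4,\qquad \sum_\alpha p_\alpha\,G\!\left(\frac{e_\alpha}{K_H}\right)\le\frac8H .$$
*If the environment is homologous, then also $|e_\alpha|\le\sqrt{H\ln(1/p_\alpha)/2}$.*

The main theorem shows that no evaluation rule improves on the resulting guarantees.

**Theorem 11 (The Minimax Error of Recombination).**

*(a) For every $H$ and every $p\in(0,1/2]$, the rule $\hat V$ attains both $A(H,p)$ and $A_{\rm hom}(H,p)$.*

*(b) Let $H\to\infty$, and let $p=p(H)\le1/2$ satisfy $\ln(1/p)=o(H)$. Then*
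$$A(H,p)=(1+o(1))\,\frac H8\,G^{-1}\!\left(\frac{8(1-p)}{pH}\right).\tag{3}$$

*(c) If in addition $p\to0$, then $A_{\rm hom}(H,p)=(1+o(1))\sqrt{H\ln(1/p)/2}$.*

The table in the introduction follows, because $G^{-1}(y)=\sqrt{2y}$ for $y\le2$ and $G^{-1}(y)\sim\ln y$ as $y\to\infty$. For instance, at $p=H^{-2}$ the two errors are asymptotic to $\frac18H\ln H$ and $\sqrt{H\ln H}$.

## 5. Deriving the Main Theorem

### 5.1. A Reduction to Balanced Systems of Tracks

The idea is to follow the error $\hat V-V$ backwards along a rollout, starting from the terminal label, where it vanishes.

**Definition 12.** A *track* is a real sequence $(x_0,\dots,x_T)$ with $x_0=0$ and $1\le T\le H$. Its steps are $\Delta_k=x_k-x_{k-1}$. A *balanced system* is a uniformly bounded random track together with random *centres* $m_1,\dots,m_T$ such that $|x_k-m_k|\le1/2$ and
$$E\sum_{k=1}^T\psi(m_k)\Delta_k=0\tag{4}$$
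for every locally bounded measurable function $\psi$. The system is *homologous* if $T=H$ and each summand in (4) has expectation zero.

A *$p$-gain* of the system is a number $E[x_T\mid W]$, where $W$ is an event of probability at least $p$.

**Lemma 13.** *Every $1$-accurate environment of height at most $H$ yields a balanced system with $E[x_T\mid\alpha]=\hat V(\alpha)-V(\alpha)$ for all $\alpha$. A homologous environment yields a homologous system.*

*Proof.* For a state $s$ in the class $i$ put $w(s)=\hat V(i)-V(s)$, and put $w(f)=0$. On each class, $w$ varies by at most $1$. For each class $i$ we have
$$E\sum_{t=1}^T\mathbf 1\{s_t\in i\}\,\big(w(s_t)-w(s_{t+1})\big)=0.\tag{5}$$
Indeed, the contribution of $\hat V$ vanishes by (2), and that of $V$ vanishes by the Markov property.

Let $x_k=w(s_{T+1-k})$, and let $m_k$ be the midpoint of the range of $w$ on the class of $s_{T+1-k}$. Then (4) is a linear combination of the equations (5). Also $E[w(s_1)\mid\alpha]=\hat V(\alpha)-V(\alpha)$.

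In the homologous case, extend the track to length $H$ by initial zero steps with centre $0$. Step $k$ then corresponds to height $H+1-k$, and each equation (5) involves a single $k$. ∎

For the converse we first make a system finite.

**Lemma 14.** *Let a balanced system, an event $W$ of positive probability and a number $\eta>0$ be given. There is a bounded random track $y$ with entries in $\eta\mathbb Z$, with labels $\ell_1,\dots,\ell_T$ from a finite set, such that:*

1. *entries $y_k$ that carry the same label differ by at most $1+3\eta$;*
2. *$E\sum_k\mathbf 1\{\ell_k=\ell\}(y_k-y_{k-1})=0$ for every label $\ell$;*
3. *$E[y_T\mid W]=E[x_T\mid W]$.*

*If the system is homologous, the labels can be chosen so that $\ell_k$ determines $k$.*

*Proof.* Let $\theta$ be uniform on $[0,1)$ and independent of the system and of $W$. Put $y_k=\eta\lfloor x_k/\eta+\theta\rfloor$ and $\ell_k=\lfloor m_k/\eta\rfloor$. In the homologous case, append $k$ to the label. We have $|y_k-x_k|<\eta$, and the average of $y_k$ over $\theta$ is $x_k$. All three properties follow. ∎

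We call the finitely many possible values $\tau$ of the triple $(y,\ell,\mathbf 1_W)$ *types*, and denote their probabilities by $q_\tau>0$.

**Lemma 15.** *Every $p$-gain of a balanced system is at most $A(H,p)$. Every $p$-gain of a homologous system is at most $A_{\rm hom}(H,p)$.*

*Proof.* We construct two environments with equal counts and opposite values. Apply lemma 14 and fix a small $\delta>0$.

The states are the pairs $(\tau,k)$ with $1\le k\le T$, and the class of $(\tau,k)$ is $\ell_k$. With probability $q_\tau$, a rollout starts at $(\tau,T)$. Its action is $\alpha$ if $\tau$ belongs to $W$, and $\beta$ otherwise. From $(\tau,k)$ it moves with probability $1-\delta$ to $(\tau,k-1)$, where $(\tau,0)$ stands for a terminal label with payoff $0$. Otherwise it stops at one of two further labels $f_+$ and $f_-$.

The state $(\tau,k)$ is visited with probability $q_\tau(1-\delta)^{T-k}$. Using these probabilities as weights, let $r(\tau,k)$ be $y_k-y_{k-1}$ minus the weighted mean of the steps in its class. By property 2, that mean tends to zero with $\delta$.

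Choose $B>\max|r|$ and put $\varphi(f_\pm)=\pm B/\delta$. Let the probability of moving from $(\tau,k)$ to $f_\pm$ be $\frac\delta2\big(1\pm r(\tau,k)/B\big)$. Then
$$V(\tau,k)=r(\tau,k)+(1-\delta)V(\tau,k-1).$$
As $\delta\to0$, it follows that $V(\tau,k)\to y_k$ and $V(\alpha)\to E[x_T\mid W]$. In particular, the environment is $(1+4\eta)$-accurate for small $\delta$.

Replacing $r$ by $-r$ gives a second environment, in which the value of every state and action changes sign. Since $r$ has weighted mean zero on each class, $n(\ell,f_\pm)=\delta n(\ell)/2$ in both environments. The other counts do not involve $r$. Any rule therefore gives the same answer in both, and errs by at least $|V(\alpha)|$ in one of them.

Divide the payoffs by $1+4\eta$, and let $\delta\to0$ and then $\eta\to0$. If the system is homologous, so are both environments. ∎

*Proof of theorem 11(a).* Changing the signs of all entries and centres preserves balance. By lemma 13, every absolute error of $\hat V$ that occurs in definition 8 is therefore a $p$-gain. By lemma 15 it is at most the corresponding minimax error. ∎

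It follows that $A(H,p)$ is exactly the supremum of the $p$-gains of balanced systems, and likewise in the homologous case.

### 5.2. The Upper Bounds

**Lemma 16.** *Every balanced system satisfies $Ex_T=0$ and $Ex_T^2\le H/4$. A homologous system also satisfies $Ee^{\lambda x_H}\le e^{\lambda^2H/8}$ for all real $\lambda$.*

*Proof.* The first claim is (4) with $\psi=1$. For the second, take $\psi(m)=m$ and sum the inequalities
$$m_k\Delta_k\ \ge\ \frac{x_k^2-x_{k-1}^2}2+\frac{\Delta_k^2-|\Delta_k|}2\ \ge\ \frac{x_k^2-x_{k-1}^2}2-\frac18 .$$

In a homologous system, $E[x_k\mid m_k]=E[x_{k-1}\mid m_k]$. Hoeffding's lemma [4] states that $Ee^{\lambda Z}\le e^{\lambda EZ+\lambda^2/8}$ whenever $Z$ takes its values in an interval of length $1$. Applying it conditionally on $m_k$, and then applying Jensen's inequality, gives $Ee^{\lambda x_k}\le e^{\lambda^2/8}Ee^{\lambda x_{k-1}}$. ∎

The quadratic bound treats each step separately. The next bound also uses the fact that a track must travel to its farthest point and back within $H$ steps. For a parameter $K>0$ put
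$$F(x)=K^2G(x/K),\qquad\rho(x)=\sqrt{F''(x)}=\exp\frac{(|x|-2K)_+}{2K},\qquad Y(x)=\int_0^x\rho .$$
The function $\ln\rho$ has Lipschitz constant $1/(2K)$. We have $Y(x)=x$ on $[0,2K]$ and $Y(x)=2K\rho(x)$ for $x\ge2K$. Direct computation gives, for $x\ge0$,
$$Y(x)\le2K\rho(x),\qquad Y(x)^2\le4F(x),\qquad\int_0^x\big(\rho(x)\rho(z)-\rho(z)^2\big)\,dz=K\big(\rho(x)^2-1\big).\tag{6}$$

**Lemma 17.** *Every balanced system satisfies $E\,G(x_T/K_H)\le8/H$.*

*Proof.* Let $K=K_H$ and $\delta=K^{-1/2}<1/13$. Note that
$$K(1-13\delta)\ge H/8.\tag{7}$$
Over a distance $1/\delta$, the function $\rho$ changes by a factor of at most $e^{\delta/2}$.

Fix a track with its centres. Let $x^*=\max_k|x_k|$ and $R=\rho(x^*)$. On $[-x^*,x^*]$ define the even nonnegative function
$$\omega=(R\rho-\rho^2)\,\mathbf 1\{\rho\ge\delta R\}.$$
Consider a step from $y$ to $x$ with centre $m$, and let $J$ be the interval between $y$ and $x$. We claim that
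$$S:=F'(m)(x-y)-F(x)+F(y)-\frac12\int_J\omega\ \ge\ -\frac{e^{10\delta}R^2}8 .\tag{8}$$
Put $d=|x-y|$ and $r=\rho(x)$. Since $|F'(m)-F'(x)|\le e^\delta r^2/2$, Taylor's formula gives
$$S\ge\int_J\Big(|z-y|\rho(z)^2-\tfrac12\omega(z)\Big)dz-\tfrac12e^\delta r^2d .\tag{9}$$

*Case 1: $d\le2/\delta$.* On $J$ we have $re^{-\delta}\le\rho\le re^\delta$, and hence $\omega\le Rre^\delta-r^2e^{-2\delta}$. Using $r\le R$ and $2e^\delta-e^{-2\delta}\le e^{4\delta}$, we obtain
$$S\ge\tfrac12e^{-2\delta}(rd)^2-\tfrac12e^{4\delta}R\,(rd)\ge-e^{10\delta}R^2/8 .$$

*Case 2: $d>2/\delta$.* Where $|z-y|\ge1/\delta$, we have $\omega\le\rho^2/\delta\le|z-y|\rho^2$. There the integrand in (9) is at least $|z-y|\rho^2/2\ge0$. The subinterval of length $1/\delta$ adjacent to $x$ alone contributes at least $e^{-\delta}r^2d/(4\delta)$, which exceeds $e^\delta r^2d/2$.

It remains to consider the part where $|z-y|\le1/\delta$. With $u=\rho(y)/\delta$, it contributes at least
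$$\tfrac12e^{-\delta}u^2-\tfrac12e^{\delta/2}Ru\ge-e^{2\delta}R^2/8 .$$
This proves (8).

The sequence $|x_k|$ goes from $0$ to $x^*$ and then to $|x_T|$. The integrals of $\omega$ over the steps therefore add up to at least
$$2\int_0^{x^*}\omega-\int_0^{|x_T|}\omega.$$
By (6), the integral of $\rho$ over $\{z\ge0:\rho(z)<\delta R\}$ is at most $2\delta KR$. Using (6) again,
$$\int_0^{x^*}\omega\ge K(R^2-1)-2\delta KR^2$$
and
$$\frac12\int_0^{|x_T|}\omega\le\frac{R\,Y(|x_T|)}2\le\delta KR^2+\frac{Y(|x_T|)^2}{16\delta K}\le\delta KR^2+\frac\delta4F(x_T).$$
Summing (8) over the at most $H$ steps now yields
$$\sum_kF'(m_k)\Delta_k\ge\Big(1-\frac\delta4\Big)F(x_T)-K+R^2\Big(K(1-3\delta)-\frac{e^{10\delta}H}8\Big).$$
The last bracket is nonnegative by (7), because $(1-3\delta)e^{-10\delta}\ge1-13\delta$. The left side has expectation zero by (4). Hence
$$E\,G(x_T/K)\le\frac1{K(1-\delta/4)}\le\frac8H. \qquad ∎$$

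*Proof of theorem 10.* Scale the payoffs so that $\varepsilon=1$. Apply lemmas 16 and 17 to the system of lemma 13, and use Jensen's inequality conditionally on the action. In the homologous case this gives $p_\alpha e^{\lambda e_\alpha}\le e^{\lambda^2H/8}$, and we take $\lambda=4e_\alpha/H$. ∎

### 5.3. A Criterion for Balance

The following criterion replaces the equations (4) by inequalities, so that we can build examples without specifying their centres.

**Definition 18.** The *load* of a track at a point $z$ is
$$L(z)=\sum_{k:\,\Delta_k>0}\Delta_k\,\mathbf 1\{x_k>z\}\ -\sum_{k:\,\Delta_k<0}|\Delta_k|\,\mathbf 1\{x_k>z-1\}.$$

**Lemma 19.** *Suppose that a bounded random track satisfies $Ex_T=0$ and $EL(z)\le0$ for all real $z$. Then it admits centres that make it a balanced system.*

*Proof.* Define two measures on the line by
$$U(B)=E\sum_k(\Delta_k)_+\mathbf 1\{x_k\in B\},\qquad D(B)=E\sum_k(-\Delta_k)_+\mathbf 1\{x_k\in B\}.$$
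They have the same total mass, because $Ex_T=0$. We may assume that this mass is positive. The hypothesis on the load says that $U(z,\infty)\le D(z-1,\infty)$.

By convexity, $\mathbf 1\{x_k>z\}\Delta_k\ge(x_k-z)_+-(x_{k-1}-z)_+$. Summing and using Jensen's inequality gives
$$U(z,\infty)-D(z,\infty)\ge E(x_T-z)_+-(-z)_+\ge0 .$$
The quantile coupling $(u,d)$ of the two normalized measures therefore satisfies $d\le u\le d+1$.

For an upward step ending at $x_k$, draw $m_k$ from the conditional law of $(u+d)/2$ given $u=x_k$. For a downward step, condition on $d=x_k$ instead. For a zero step take $m_k=x_k$. Then $|x_k-m_k|\le1/2$. The upward steps contribute $U(\mathbb R)\,E\psi((u+d)/2)$ to (4), and the downward steps contribute its negative. ∎

**Example 20.** For an integer $j$, a *return at level $j$* is a step from $(j-1)/2$ to $j/2$ together with a step back, in either order. Its load is $-1/2$ on $[j/2,(j+1)/2)$ and zero elsewhere.

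A *tent of size $n$* climbs from $0$ to $n/2$ and descends to $0$ in steps of length $1/2$. It consists of one return at each of the levels $1,\dots,n$. Its mirror image, an *inverted tent*, consists of one return at each of the levels $0,-1,\dots,1-n$.

### 5.4. The Extremal Systems and the Proof of Theorem 11

When the action is not too rare, tents suffice. For infinitely many parameters they give the minimax error exactly.

**Lemma 21.** *Let $a$ and $a'$ be positive even integers with $aa'\le H$ and $a'/(a+a')\ge p$. Then $A(H,p)\ge a/2$. If both hypotheses hold with equality, then $A(H,p)=\frac12\sqrt{H(1-p)/p}$.*

*Proof.* Take the following $a+a'$ tracks with equal probabilities. All their steps have length $1/2$.

- For $0\le j<a'$: run $a/2$ inverted tents of size $j$ and $a/2$ of size $a'-1-j$, and then climb to $a/2$. These tracks form $W$.
- For $0\le j<a$: run $a'/2$ tents of size $j$ and $a'/2$ of size $a-1-j$, and then descend to $-a'/2$.

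Each track has $aa'$ steps. From a point $i/2$ with $0<i<a$, the tracks together make $a'(a-i)$ steps in each direction. From $-i/2$ with $0<i<a'$ they make $a(a'-i)$ in each direction, and from $0$ they make $aa'$ in each direction.

The centres $m_k=x_{k-1}$ therefore satisfy (4), and the gain is $a/2$. The matching upper bound follows from $Ex_T=0$ and $Ex_T^2\le H/4$, which imply that every $p$-gain is at most $\frac12\sqrt{H(1-p)/p}$. ∎

A tent cannot reach beyond $H/4$. To go further we use tracks that take long steps near the origin and slow down near their tops. A round trip with steps of length $v$ has average load about $v-1$. The positive load of the long steps will be cancelled by the short steps of more numerous tracks with lower tops.

**Lemma 22.** *Let $H\to\infty$, with $pH$ bounded and $\ln(1/p)=o(H)$. Then*
$$A(H,p)\ge(1-o(1))\,\frac H8\,G^{-1}\!\left(\frac8{pH}\right).$$

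*Proof.* Fix $\eta\in(0,1/4)$ and put
$$K=\Big\lfloor\frac{(1-\eta)H}8\Big\rfloor,\qquad\gamma=\frac1{1-\eta},\qquad\xi=(1-\eta)^2\,G^{-1}\!\Big(\frac8{pH}\Big),\qquad X=K\xi .$$
The functions $\rho$ and $Y$ are taken with this $K$. Since $G^{-1}(y)\le\min\{\sqrt{2y},\,2+\ln(1+y)\}$, we have
$$pX=O(1),\qquad X=o(K^2).\tag{10}$$
We describe tracks with weights and then check that the weights form a probability distribution.

*The winning track.* This track has weight $p$ and constitutes the event $W$. It goes from $0$ to $X_1=(1-1/H)X$ in $H$ equal steps. Its load is at most $X_1$ everywhere, and at most $(X-z)_+$ for $z\ge0$.

*The slow tracks.* Let $a=\min\{X,2K\}$ and $n=\lceil2a\rceil\le4K$. Take one tent of each size $1,\dots,n$, each with weight $p$. By example 20, their weighted load is nonpositive everywhere and is at most
$$-p\,(a-z)_+\qquad\text{for }z\ge1.\tag{11}$$

We repack these tents to save weight. Choose the largest remaining tent. As long as it has fewer than $4K$ returns and another tent remains, remove the top return of another remaining tent and insert it into the chosen track at the same level. Then set the chosen track aside and repeat, discarding empty tents.

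The total load is unchanged, and every resulting track except possibly the last has exactly $4K$ returns. The slow tracks thus have at most $8K$ steps each, and their total weight is at most
$$p\Big(\frac{n(n+1)}{8K}+1\Big)=\frac{pa^2}{2K}+O(p).$$

*The fast tracks.* These are present only if $X>2K$. Their tops $x\in[2K,X]$ are weighted by the measure
$$M(dx)=p\Big(1+(2\gamma-1)e^{\gamma(X-x)/K}\Big)dx .$$
Given $x$, put $s=\rho(x)/2$ and draw $\theta$ uniformly from $[0,1)$. Let $g_0<\dots<g_N$ consist of $0$, $x$ and the points of $(0,x)$ at which $Y\in s(\theta+\mathbb Z)$. The track climbs through this grid and descends through it again. Since $Y(x)/s=4K$, it has at most $8K+2$ steps. Its load is
$$L(z)=\sum_{j=1}^N(g_j-g_{j-1})\big(\mathbf 1\{g_j>z\}-\mathbf 1\{g_{j-1}>z-1\}\big).$$
This is nonpositive if $z<1$ or $z\ge x$. For $1\le z<x$ it equals $d_++d_--1$. Here $d_+$ is the distance from $z-1$ to the first grid point above it, and $d_-$ is the distance from $z$ to the last grid point not above it.

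Put $v=s/\rho(z)\ge1/2$. In the coordinate $Y$, each of these two distances is bounded by a variable uniform on $[0,s]$. Since $Y'=\rho$ is nondecreasing,
$$Ed_+\le\frac s{2\rho(z-1)}\le e^{1/(2K)}\,\frac v2 .$$
If $z\le2K$, then $Ed_-\le v/2$. If $z>2K$ and $v\le2\eta K$, then $s\le\eta Y(z)$. On the interval measured by $d_-$ we then have $\rho\ge Y/(2K)\ge(1-\eta)\rho(z)$. In both cases,
$$Ed_-\le\frac v{2(1-\eta)} .$$

In the remaining case $z>2K$ and $x>z+\zeta$, where $\zeta=2K\ln(4\eta K)$. Here we use only $d_-\le X$. The density of $M$ lies between its exponential term and twice that term, so
$$M(z+\zeta,\infty)\le2e^{-\zeta/K}M(z,\infty)=\frac{2M(z,\infty)}{(4\eta K)^2}.$$
By (10), these values of $d_-$ contribute $o(1)\int_{x>z}v\,M(dx)$, uniformly in $z$.

We have $\frac12+\frac1{2(1-\eta)}<1+\eta$. For large $H$ and every $z\ge1$, the weighted load of the fast tracks is therefore at most
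$$\int_{x>z}\big((1+\eta)v-1\big)\,M(dx).$$
To evaluate this, let $u=\max\{z,2K\}$ and $r=(X-u)_+/K$. Then $v=\frac12e^{(x-u)/(2K)}$. Using $(2\gamma-1)/\gamma=1+\eta$, integration gives
$$\int_{x>z}v\,M(dx)=pK(e^{\gamma r}-1),\qquad M(z,\infty)=pK\big(r+(1+\eta)(e^{\gamma r}-1)\big).\tag{12}$$
So the weighted load of the fast tracks is at most $-p(X-u)_+$. Adding (11), the slow and fast tracks together have weighted load at most $-p(X-z)_+$ for $z\ge1$. This cancels the load of the winning track at all such $z$.

*The total weight.* Let $\sigma=(\xi-2)_+$. By (12), and up to a term $O(p)$, the slow and fast tracks weigh at most
$$\frac{pa^2}{2K}+pK\big(\sigma+(1+\eta)(e^{\gamma\sigma}-1)\big)\le(1+\eta)\,pK\,G(\gamma\xi)\le pK\,G\big((1+\eta)\gamma\xi\big)\le\frac{8K}H\le1-\eta .$$
The first inequality follows from the definition of $G$. The second uses convexity and $G(0)=0$, and the third uses $(1+\eta)\gamma(1-\eta)^2\le1$. Since $p\to0$, we can add the track $(0,0)$ with a weight that brings the total weight of the non-winning tracks to exactly $1-p$.

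*The endings.* So far every non-winning track ends at $0$. Let $X'=pX_1/(1-p)$ and $n'=\lceil2X'\rceil$. Append to each such track $n'$ tents of size $1$, then $n'$ inverted tents of size $n'$, and finally one step to $-X'$. By (10), this adds $O(1)$ steps, so all lengths are at most $H$ when $H$ is large. Now $Ex_T=0$.

The load of an ending is nonpositive everywhere. Its tents have load $-n'/2\le-X'$ on $[(1-n')/2,\,1)$, and its last step has load $-X'$ for $z<1-X'$. These two ranges cover all $z<1$. For such $z$ we conclude that
$$EL(z)\le pX_1-(1-p)X'=0.$$

By lemma 19 we have a balanced system with $p$-gain $X_1$. Lemma 15 gives
$$A(H,p)\ge X_1=(1-o(1))(1-\eta)^3\,\frac H8\,G^{-1}\!\Big(\frac8{pH}\Big),$$
and $\eta$ was arbitrary. ∎

*Proof of theorem 11(b).* Passing to subsequences, we may assume that either $pH\to\infty$ or $pH$ is bounded.

If $pH\to\infty$, the main term of (3) eventually equals $\frac12\sqrt{H(1-p)/p}$. This is an upper bound by lemma 16. For the lower bound, apply lemma 21. Take $a'$ to be the least even integer not below $\sqrt{Hp/(1-p)}$, and $a$ the greatest even integer not above $H/a'$. Then $a'/a\ge p/(1-p)$ and $a\sim\sqrt{H(1-p)/p}$.

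If $pH$ is bounded, theorem 10 gives $A(H,p)\le K_HG^{-1}(8/(pH))$ with $K_H\sim H/8$. Lemma 22 gives the matching lower bound. The factor $1-p$ in (3) is immaterial here, because $p\to0$ and $G^{-1}$ is concave with $G^{-1}(0)=0$. ∎

*Proof of theorem 11(c).* The upper bound is in theorem 10. For the lower bound, take $H$ independent fair steps $\pm1/2$ with centres $m_k=x_{k-1}$. This is a homologous system.

Fix $\eta\in(0,1)$, and let $c=(1-\eta)\sqrt{H\ln(1/p)/2}$ and $W=\{x_H\ge c\}$. Since $c/\sqrt H\to\infty$ and $c/H\to0$, the moderate deviation estimate for the binomial distribution gives $\ln\Pr(W)=-(2+o(1))c^2/H$. Hence $\Pr(W)\ge p$ for large $H$, and the gain is at least $c$. ∎

Our use of the functions $(x-z)_+$ to account for movements of mass is related to the potential picture of Chacon and Walsh [2] and to the overhang argument of Paterson et al. [12]. The additional constraint here is that each individual track has only $H$ steps.

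## 6. A Further Strengthening: Finite Populations and Wrong Decisions

Lemma 15 uses rare large payoffs in order to defeat all rules at once. The Geiringer formula itself reaches its worst case without this device, in populations where any two rollouts that meet have nearly equal payoffs.

**Theorem 23.** *Let $0<c<A(H,p)$. There is a $1$-accurate finite population of height at most $H$, with two actions $\alpha$ and $\beta$ and with $p_\alpha\ge p$, such that*
$$\hat V(\alpha)>V(\alpha)+c,\qquad V(\beta)>V(\alpha)+\frac c{1-p},\qquad\hat V(\alpha)>\hat V(\beta).$$
*If $c<A_{\rm hom}(H,p)$, the population can be chosen homologous.*

*Proof.* Take a balanced system with a $p$-gain $\Gamma>c$, and let $q=\Pr(W)\ge p$. Since $Ex_T=0$, we have $q<1$ and $E[x_T\mid W^c]=-q\Gamma/(1-q)$. Choose $\eta>0$ and $h\in\eta\mathbb Z$ with
$$\frac{(1+3\eta)c}{1-p}<h<\frac\Gamma{1-p},$$
and apply lemma 14.

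Let $N$ be large. For each type $\tau$ and each integer $j$ with $|j|\le N$, create a rollout of weight $q_\tau/(2N+1)$. If $\tau$ belongs to $W$, its action is $\alpha$ and its payoff is $v=\eta j$. Otherwise its action is $\beta$ and its payoff is $v=\eta j+h$. The rollout visits new states whose classes are the pairs
$$(\ell_k,\ v+y_k),\qquad k=T,T-1,\dots,1 .$$
Then $V(\alpha)=0$ and $V(\beta)=h$. By property 1 of lemma 14, rollouts that share a class have payoffs within $1+3\eta$.

Let $u(i)$ be the second coordinate of the class $i$, and let $u(f)=\varphi(f)$. When a rollout leaves the state with index $k$, the function $u$ changes by $y_{k-1}-y_k$. Put $B=h+\max|y_k|$.

A class $(\ell,u)$ with $|u|\le\eta N-B$ contains exactly one state for each pair $(\tau,k)$ with $\ell_k=\ell$. By property 2, the expected change of $u$ in one step of the recombined chain from such a class is zero. From any other class it is at most $2B$ in absolute value. These other classes have total count $\sum n(i)=O(1/N)$, since only boundedly many values of $j$ reach them.

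Start the recombined chain from a random action drawn according to the shares. Its expected numbers of visits $\nu(i)$ form the unique solution of
$$\nu(i)=\sum_{\alpha'}n(\alpha',i)+\sum_{i'}\nu(i')\,\frac{n(i',i)}{n(i')}.$$
By (1), $\nu=n$. The expected total change of $u$ before absorption is therefore $O(1/N)$ from either action, and
$$\hat V(\alpha)=\Gamma+O(1/N),\qquad\hat V(\beta)=h-\frac{q\Gamma}{1-q}+O(1/N).$$
Since $h<\Gamma/(1-q)$, we have $\hat V(\alpha)>\hat V(\beta)$ for large $N$. After dividing the payoffs by $1+3\eta$, all three asserted inequalities hold and the weighted family is $1$-accurate.

The values depend continuously on the positive weights. We may therefore make the weights rational without decreasing the share of $\alpha$. Taking the corresponding numbers of formally distinct copies of the rollouts gives the population. It is homologous if the system is. ∎

This threshold is exact. With two actions, of which $\alpha$ has share $p\le1/2$, the identity $\sum p_\alpha e_\alpha=0$ shows that the difference of their Geiringer values is in error by at most $\varepsilon A(H,p)/(1-p)$. Any larger difference in true values is ranked correctly.

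## 7. Conclusions and Upcoming Work

With an unlimited sample, no function of the counts has a smaller worst-case error than the formula of [9]. That error depends strongly on whether recombination is homologous. If a share $4/H$ of the rollouts goes to an action, it is asymptotic to $\varepsilon H/4$ in general and to $\varepsilon\sqrt{(H\ln H)/2}$ in the homologous case.

Any environment can be made homologous by recording the height in each state and each class, and this preserves $\varepsilon$-accuracy. Splitting classes by height thus secures the smaller bound, which is relevant when similar states are pooled in tree search (see [5] and [7]) and the shares are uneven, as they are under upper confidence bound sampling [6]. The price is that fewer rollouts are pooled in each class. We have not analysed the resulting sampling error.

Two further questions remain. When $\ln(1/p)$ is of order $H$ or larger, theorems 10, 11(a) and 23 still apply, but we have not determined the asymptotics. Our examples also use many classes and a payoff range much larger than $\varepsilon$, and the minimax error under bounds on these quantities remains to be found.
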